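# Sharp Determinant Bounds for Gaussian Coupling, With a Hungarian Embedding for Sparse Functional Data

Claude

*Autonomous unpublished manuscript*

Simultaneous confidence corridors are classically derived by coupling an empirical process with a Gaussian one. The dyadic construction behind this "Hungarian embedding" is unavailable for sparse functional data, where a subject contributes several dependent observations. We give a construction for general iid subjects and show that its accuracy is governed by determinants. For sums of $n$ iid vectors from a compact subset of a Hilbert space containing the origin, the worst-case mean square coupling error is at most a constant times $\gamma_1+\dots+\gamma_n$, where $\gamma_s$ is the $s$th root of the largest Gram determinant of order $s$. A lower bound matches this up to constants whenever $\gamma_s$ is summable or of order $s^{-a}(\log 2s)^b$. For a finite function class $\mathcal F$ whose minors of each order $s$ are at most $\Delta^s$ in absolute value, the uniform error is $O_p\{\Delta\log(n|\mathcal F|)\}$. For sparse functional data on $[0,1]^d$, with bounded total absolute residual per subject and arbitrary dependence within subjects, the uniform error is $O_p(\log^d n)$ and the root mean square error is $O(\log^{d-1/2}n)$. The latter is the exact worst-case order for empirical distribution functions in every dimension.

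KEY WORDS: Confidence corridor; Gram determinant; Hypercontractivity; Strong approximation; Wasserstein distance.

## 1. INTRODUCTION

A simultaneous confidence corridor (SCC) covers an entire unknown curve with prescribed probability. Since Bickel and Rosenblatt (1973), SCCs have been derived by replacing an empirical process with a Gaussian process on the same probability space. Komlós, Major, and Tusnády (1975, hereafter KMT) showed that, for the distribution function of $n$ real observations, this costs an error of order $\log n$, and that this order is optimal. Errors in this article always refer to sums, which are not divided by $\sqrt n$.

For sparse functional data the KMT construction breaks down, because one subject occupies several dyadic cells at once. Zheng, Yang, and Härdle (2014, hereafter ZYH) identified this as the main obstacle to an SCC for the mean, and avoided it by assuming normal principal component scores. Cai and Hu (2024) removed normality for spline and series estimators by approximating the coefficient vector. Suprema and rectangle probabilities can also be approximated directly (Chernozhukov, Chetverikov, and Kato 2014; Chernozhukov et al. 2026). The obstacle raises a more basic question: when the sample space has no useful partition, what determines the accuracy of Gaussian coupling?

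The available bounds do not answer it. For the uniform distribution function in two dimensions the error is $O(\log^2n)$ (Tusnády 1977; Castelle and Laurent-Bonvalot 1998). In higher dimensions, the bounds of Rio (1994) and Cattaneo and Yu (2024) grow like a power of $n$; see Cattaneo, Masini, and Underwood (2026) for a recent account. For arbitrary laws on the unit ball of $\mathbb R^d$, Zhai (2018) bounded the mean square error by $Cd\log^2n$, and Eldan, Mikulincer, and Zhai (2020) by $Cd\log n$. Bonis (2020) obtained bounds without logarithms under an identity covariance.

We answer the question in terms of determinants. Theorem 3.1 bounds the worst-case mean square error from both sides for every compact set in a Hilbert space. It characterizes the sets on which the error stays bounded, and it loses no logarithm when the determinants decay regularly. Theorem 3.2 is a KMT theorem for all finite function classes with controlled minors. Theorem 3.3 deduces the embedding for sparse functional data with bounded residuals. It also gives the exact worst-case root mean square rate for multivariate distribution functions.

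Several ideas are borrowed. Beck (1985) first connected strong approximation with discrepancy, and $\Delta$ is the determinant bound of Lovász, Spencer, and Vesztergombi (1986). The passage from determinants to approximating operators follows the theory of weak Hilbert spaces (Pisier 1988; Johnson and Pisier 1991). The coupling combines Lindeberg's moment matching, an analog of the output theorem of Burke (1956), and the hypercontractivity of Nelson (1973). The lower bounds use greedy selection (Binev et al. 2011), the role of skewness (Rio 2011), and a lattice argument in the spirit of Zhai (2018).

Section 2 describes the model and the construction. Section 3 states the main results, Section 4 applies them to the SCC, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. MODEL AND METHODOLOGY

Sparse functional data have the form
$$Y_{ij}=m(X_{ij})+e_{ij},\qquad 1\le j\le N_i,\quad 1\le i\le n,$$
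with $X_{ij}\in[0,1]^d$. Subjects are iid. Within a subject, the number of visits, their locations and the residuals may be dependent in any way. Subject $i$ defines the signed measure $\nu_i=\sum_je_{ij}\delta_{X_{ij}}$. The stochastic error of a kernel or spline smoother is an integral against
$$R_n(t)=\sum_{i=1}^n\{\nu_i([0,t])-\mathrm E\nu_i([0,t])\},\qquad t\in[0,1]^d.\tag{2.1}$$
Taking $N_i=e_{i1}=1$ gives the classical multivariate empirical process.

More generally, let $V_1,V_2,\dots$ be iid with law $P$ on $\Omega$, and let $\mathcal F$ be a class of measurable functions on $\Omega$. Put $S_n(f)=\sum_{i\le n}\{f(V_i)-Pf\}$ and
$$\Delta(\mathcal F)=\sup_{s\ge1}\ \sup_{f_i\in\mathcal F,\ \omega_j\in\Omega}\big|\det\{f_i(\omega_j)\}_{i,j\le s}\big|^{1/s}.$$
When $\Omega$ is a subset $\mathcal X$ of a real Hilbert space, put $S_n=\sum_{i\le n}(V_i-\mathrm EV_i)$ and
$$\gamma_s=\gamma_s(\mathcal X)=\sup_{x_1,\dots,x_s\in\mathcal X}\big\{\det(\langle x_i,x_j\rangle)_{i,j\le s}\big\}^{1/s}.$$
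By Szász's inequality for principal minors, $\gamma_s$ is nonincreasing.

In each setting, $G_n$ denotes the centered Gaussian element with the same covariance as the sum. The worst-case mean square coupling error is
$$\mathcal E_n(\mathcal X)=\sup_P\ \inf\ \mathrm E|S_n-G_n|^2,$$
where $P$ ranges over laws on $\mathcal X$ and the infimum is over couplings.

The construction maintains a Gaussian reservoir, which absorbs subjects and emits a Poisson process of multiples of subjects. A drift keeps the reservoir exactly Gaussian and independent of what it has emitted. The emissions carry off the third cumulant, so the reservoir can double its variance at a cost concentrated near one scale. After about $\log_2n$ doublings, it absorbs all the emissions in one last step.

## 3. MAIN RESULTS

Throughout, $n\ge2$. The positive constants $c,C$ are universal, while $c_d,C_d$ depend only on $d$. Each theorem uses one of the following assumptions.

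- (A1) $\mathcal X$ is a compact subset of a real Hilbert space, and $0\in\mathcal X$.
- (A2) $\mathcal F$ is finite, and $0<\Delta=\Delta(\mathcal F)<\infty$.
- (A3) The $\nu_i$ are iid random signed measures on $[0,1]^d$ with total variation at most 1.

The condition $0\in\mathcal X$ can always be met by a translation. No density or nondegeneracy is assumed.

**Theorem 3.1.** Under (A1),
$$c\Big(n\gamma_n+\sum_{s\le\sqrt n}\gamma_s\Big)\le\mathcal E_n(\mathcal X)\le C\sum_{s\le n}\gamma_s .$$

In particular, $\sup_n\mathcal E_n(\mathcal X)$ is finite if and only if $\sum_s\gamma_s<\infty$, and the two quantities agree up to universal constants. Thus summability is necessary and sufficient for the rate $n^{-1/2}$ in the central limit theorem, in quadratic Wasserstein distance and uniformly over laws on $\mathcal X$. The two bounds also have the same order whenever $\gamma_s\asymp s^{-a}(\log2s)^b$. For the unit ball of $\mathbb R^d$ the theorem gives $\mathcal E_n\le Cd$.

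**Theorem 3.2.** Under (A2), for every $P$ there is a coupling such that, for all $f\in\mathcal F$ and $|\theta|\le c/\Delta$,
$$\log\mathrm E\exp[\theta\{S_n(f)-G_n(f)\}]\le C\theta^2\Delta^2\log n .$$
Consequently, for $x>0$ and $y=x+\log(2|\mathcal F|)$,
$$\mathrm P\Big\{\max_{f\in\mathcal F}|S_n(f)-G_n(f)|>C\Delta\big(\sqrt{y\log n}+y\big)\Big\}\le e^{-x}.$$

Every totally unimodular class of polynomial size therefore has the KMT rate $\log n$. Half-lines are one such class, so the bound $\Delta\log(n|\mathcal F|)$ cannot be improved in general.

**Theorem 3.3.** (a) Under (A3), there is a coupling such that, for all $x>0$,
$$\mathrm P\Big\{\sup_t|R_n(t)-G_n(t)|>C_d(\log n)^{d-1}(\log n+x)\Big\}\le e^{-x},$$
$$\sup_t\mathrm E\{R_n(t)-G_n(t)\}^2\le C_d(\log n)^{2d-1}.$$

(b) For every $d$ and $n$ there is a law of $X_i$ on $[0,1]^d$ such that, with $\nu_i=\delta_{X_i}$, every coupling satisfies
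$$\int_{[0,1]^d}\mathrm E\{R_n(t)-G_n(t)\}^2dt\ge c_d(\log n)^{2d-1}.$$

Truncation extends part (a) to unbounded residuals.

**Corollary 3.1.** If subjects are iid and $\mathrm E(\sum_j|e_{1j}|)^p<\infty$ for some $p>2$, there are couplings with $\sup_t|R_n(t)-G_n(t)|=O_p(n^{1/p}\log^dn)$.

## 4. APPLICATION

In the model of ZYH, $d=1$ and $Y_{ij}=\xi_i(X_{ij})+\sigma(X_{ij})\varepsilon_{ij}$, where the curves $\xi_i$ have mean $m$. Let $\widehat m$ be their local linear estimator, with kernel $K$ and a bandwidth satisfying $nh^4\to\infty$ and $nh^5\log n\to0$.

**Corollary 4.1.** Adopt the assumptions of ZYH, but replace the independence and normality of the scores within a curve, and the moment condition on the errors, by $\sup_x\mathrm E|\xi_1(x)|^3+\mathrm E|\varepsilon_{11}|^3<\infty$. There are Gaussian processes $\Xi_n$ such that
$$\sup_{x\in[0,1]}|\widehat m(x)-m(x)-\Xi_n(x)|=o_p\{(nh\log n)^{-1/2}\}.$$
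Their laws depend on the curves and errors only through covariances. Hence the limiting coverage of the ZYH corridor in the normal model (their Theorem 3.1) carries over to this model.

## 5. DISCUSSION

Dependence within subjects obstructs the dyadic construction, but under (A3) it leaves the worst-case root mean square rate unchanged. The reason is that determinants are multilinear, so a subject with several visits produces no larger minors than a single visit does.

For $d\ge2$, Theorem 3.3 places the worst-case root mean square of the supremum between $\log^{d-1/2}n$ and $\log^dn$. We do not close this gap. The least favorable laws depend on $n$, and a particular law, such as the uniform one, may admit a better rate. Our couplings are constructed separately for each $n$, and the constants have not been optimized.

## APPENDIX A

### A.1 Preliminaries

The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. We write $(a\otimes b)y=a\langle b,y\rangle$. The letter $Z$, with any decoration, denotes a standard Gaussian vector. Couplings are composed by sampling from regular conditional laws with fresh randomness.

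**Lemma A.1.** The following hold in any finite dimension.

(a) [Bobkov and Götze 1999] If $\Theta$ is $b$-Lipschitz and $0\le t\le1/(4b^2)$, then $\log\mathrm Ee^{t\Theta(Z)^2}\le2t\,\mathrm E\Theta(Z)^2$. For smooth integrable $F=F(Z)$, $\mathrm Ee^{F-\mathrm EF}\le\mathrm Ee^{|\nabla F|^2}$.

(b) [Nelson 1973] The operator $\varphi\mapsto\mathrm E\varphi(\cdot/\sqrt3+\sqrt{2/3}\,Z)$ is a contraction from Gaussian $L^2$ to Gaussian $L^4$.

(c) [Talagrand 1996] The squared quadratic Wasserstein distance from the law of $Z$ is at most twice the relative entropy, and hence at most twice the $\chi^2$ divergence.

Apply (a) with $\Theta=|\nabla F|$, and then apply the Poincaré inequality to $\nabla F$. If $\|\nabla^2F\|\le b$ everywhere, this gives
$$\log\mathrm Ee^{\theta(F-\mathrm EF)}\le2\theta^2\{|\mathrm E(ZF)|^2+\mathrm E\|\nabla^2F\|_2^2\},\qquad|\theta|\le1/(2b).\tag{A.1}$$

The upper bounds are proved in four steps.

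(I) Determinant bounds yield approximating operators at every scale (Lemma A.2).

(II) Quadratic forms built from different scales are almost orthogonal (Lemma A.3).

(III) A Gaussian reservoir can absorb a block of subjects and grow (Lemmas A.4 and A.5).

(IV) Hypercontractivity lets the variances of the block errors add (Proposition A.1).

### A.2 Approximating Operators

In Sections A.2 and A.3, $\Omega$ is finite, $P$ has full support, and $H=L^2(P)$ has norm $|\cdot|_H$. Define $\delta=\delta_\omega\in H$ by $\langle\delta_\omega,f\rangle=f(\omega)$. The symbol $P$ also denotes averaging over $\omega$. Thus $P(\delta\otimes\delta)=I$ and $\|A\|_2^2=P|A^*\delta|_H^2$.

**Lemma A.2.** Let $\mu$ be a finite measure on a finite class $\mathcal F$, and let $q\ge1$ be an integer. Suppose that one of the following holds:

(a) $\eta^2=\max_{s\le q}(s/q)^2\gamma_s>0$, where $\gamma_s$ is computed from the vectors $\{f(\omega)\}_{f\in\mathcal F}\in L^2(\mu)$, $\omega\in\Omega$;

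(b) $\mu$ is a probability, $\Delta(\mathcal F)\le1$, and $\eta^2=1/q$.

Then some operator $A$ on $H$ satisfies
$$\|A\|\le24,\qquad\|A\|_2\le24\sqrt q,\qquad\max_\omega\int(f-Af)(\omega)^2\,d\mu(f)\le(24\eta)^2 .$$
In case (b), it can be chosen so that also $\max_{f,\omega}|(f-Af)(\omega)|\le24$.

*Proof.* Minimize over $A$ the largest of
$$\|A\|,\quad q^{-1/2}\|A\|_2,\quad\eta^{-1}\max_\omega\|(f-Af)(\omega)\|_{L^2(\mu)},\quad\max_{f,\omega}|(f-Af)(\omega)|,$$
omitting the last in case (a). By the Hahn–Banach theorem, the minimum equals $\operatorname{tr}T$ for some operator $T=T_1+T_2$ with the following properties. In the basis of indicators, column $\omega$ of $T$ is the function
$$\eta^{-1}\int f\,\phi_\omega(f)\,d\mu(f)+\sum_fc_{f\omega}f,\tag{A.2}$$
with $c_{f\omega}=0$ in case (a). With $c_\omega=\|\phi_\omega\|_{L^2(\mu)}+\sum_f|c_{f\omega}|$,
$$\|T_1\|_1+\sqrt q\,\|T_2\|_2+\sum_\omega c_\omega\le1 .$$

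We claim that the principal minor of $T$ on any $S\subset\Omega$ is at most $e^{q/2}\prod_{\omega\in S}c_\omega$ in absolute value. In case (a), with $s=|S|$, the Cauchy–Binet and Hadamard inequalities give the factor $(\gamma_s/\eta^2)^{s/2}\le\max\{1,(q/s)^s\}\le e^{q/2}$.

In case (b), expand each column according to (A.2). Apart from its coefficients $c_{f\omega}$, a term with $k$ integral columns has the form
$$q^{k/2}\int\Phi(f_1,\dots,f_k)\prod_l\phi_l(f_l)\,d\mu^k=\frac{q^{k/2}}{k!}\int\Phi\,\det\{\phi_l(f_{l'})\}\,d\mu^k,$$
where $\Phi$ is antisymmetric and $|\Phi|\le1$. The squared $L^2$ norm of the last determinant is $k!$ times the Gram determinant of the $\phi_l$. The term is therefore at most $(q^k/k!)^{1/2}\prod\|\phi_l\|\le e^{q/2}\prod\|\phi_l\|$ in absolute value. Summing the terms proves the claim. Hence
$$|\det(I+zT)|\le e^{q/2+|z|},\qquad z\in\mathbb C.\tag{A.3}$$

Let $\varphi(t)=t^2/2$ for $t\le1$ and $\varphi(t)=t-1/2$ for $t>1$. The sum of $\varphi$ over the singular values of $X$ is $\max_{\|U\|\le1}\{\operatorname{tr}(UX)-\|U\|_2^2/2\}$. By Weyl's majorization, the eigenvalues $\tau_l$ of $T$ thus satisfy
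$$\sum_l\varphi(q|\tau_l|)\le q\|T_1\|_1+q^2\|T_2\|_2^2/2\le3q/2 .$$
Put $u(z)=\log|\det(I+zT)|-\operatorname{Re}(z\operatorname{tr}T)$. Since $\log|1+\zeta|-\operatorname{Re}\zeta\le4\varphi(|\zeta|)$, we have $u\le6q$ on the circle $|z|=q$. The mean of $u$ on this circle is at least $u(0)=0$, so the mean of its negative part $u^-$ is at most $6q$. By (A.3), $\operatorname{Re}(z\operatorname{tr}T)\le3q/2+u^-(z)$ there. Averaging positive parts gives $q|\operatorname{tr}T|/\pi\le15q/2$, so $|\operatorname{tr}T|<24$. □

Let $J=\lceil\log_2n\rceil$ and $A_0=0$. Call $A_1,\dots,A_J$ *admissible* if $\|A_k\|\le24$ and $\|A_k\|_2\le24\cdot2^{k/2}$. Put $a_k=a_k(\omega)=A_k^*\delta_\omega$, and define functions on $\Omega$ by
$$w_k^0=2^k+\sum_{1\le i\le k}2^{(k-i)/2}|a_i|_H^2+\sum_{1\le i,l\le k}2^{(k-i\wedge l)/2}|A_ia_l|_H^2,\qquad w_k=\max_{k\le l\le J}4^{k-l}w_l^0 .$$
Since $P|A_ia_l|_H^2=\|A_lA_i^*\|_2^2\le C2^{i\wedge l}$ and $w_k^0$ increases with $k$,
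$$2^k\le w_k\le w_{k+1}\le4w_k,\qquad Pw_k\le C2^k.\tag{A.4}$$
Let $M_h$ denote multiplication by $h$.

**Lemma A.3.** Let $h_{kii'}=h_{ki'i}$ be functions on $\Omega$ with $|h_{kii'}|\le h_k$. Put $\tau_k^2=P(w_kh_k^2)$ and
$$T=\sum_{k=1}^JT_k,\qquad T_k=\sum_{i,i'\le k}A_i^*M_{h_{kii'}}A_{i'} .$$
Then $\|T\|\le C\max_k\tau_k$ and $\|T\|_2^2\le C\sum_k\tau_k^2$.

*Proof.* For $|h|\le h_k$ and $i,l\le k$, the definition of $w_k$ gives
$$\|M_hA_i\|_2\le2^{-(k-i)/4}\tau_k,\qquad\|M_hA_iA_l^*\|_2\le2^{-(k-i\wedge l)/4}\tau_k .$$
Use in each term the bound that involves the smallest index. For $l\le k$, this yields
$$\|T_kA_l^*\|_2\le C\tau_k\sum_{i,i'\le k}2^{-(k-i\wedge i'\wedge l)/4}\le C2^{-(k-l)/8}\tau_k .$$
For $j\le k$, it follows that
$$\|T_kT_j\|_1\le\sum_{l,l'\le j}\|T_kA_l^*\|_2\,\|M_{h_{jll'}}A_{l'}\|_2\le C2^{-(k-j)/8}\tau_j\tau_k .$$
The $T_k$ are symmetric. The Cotlar–Stein inequality $\|T\|\le\max_j\sum_k\|T_kT_j\|^{1/2}$ gives the first assertion. Summing $\operatorname{tr}(T_kT_j)$ gives the second. □

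### A.3 The Coupling

Fix admissible operators. For $f$ with $Pf=0$, define
$$r_k=f-A_kf,\qquad u_k=|r_{k-1}|+|r_k|,\qquad t_k^2=P(w_ku_k^2),$$
$$v=\sum_{k=1}^Jt_k^2,\qquad b=\max_k\max(t_k,\|u_k\|_\infty).$$
Note that $|f|_H^2\le v$ and $\|f\|_\infty\le b$. We say that a random $D\in H$ has *proxy* $\tau=\tau(f)$ if, for every such $f$,
$$\log\mathrm Ee^{\theta\langle D,f\rangle}\le C\theta^2\tau\qquad\text{whenever }|\theta|\le c/b .$$
By Hölder's inequality, proxies add over a bounded number of summands, whatever their dependence. Since $f$ is centered, we may identify $S_k$ with $\sum_{i\le k}\delta_{V_i}$.

**Proposition A.1.** There is a coupling in which $S_n-\sqrt nZ$ has proxy $v$.

For $1\le\lambda\le n$, put
$$U_\lambda=\sum_kP\{w_ku_k^2\min(w_k/\lambda,\lambda/w_k)\},\qquad v_\lambda=\sum_{2^k\le\lambda}t_k^2 .$$
The sum of $U_\lambda$ along any doubling sequence of values of $\lambda$ is at most $4v$. Write $\Pi(\alpha)$ for the sum of $\delta_\omega$ over a Poisson process with intensity $\alpha P$.

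**Lemma A.4.** Let $|\alpha_\kappa|\le44\lambda$ for $\kappa\in\{-1,1,2\}$. Put $\beta=\sum\alpha_\kappa\kappa^2$ and $\vartheta=\lambda^{-1}\sum\alpha_\kappa\kappa^3$. Suppose that $\sigma_0^2$ and $\sigma_1^2=\sigma_0^2+\beta$ are at least $\lambda$. An independent family $\{Z,\Pi_\kappa(\alpha_\kappa^+)\}$ can be coupled with an independent family $\{Z',\Pi'_\kappa(\alpha_\kappa^-)\}$ so that
$$\sigma_1Z'+\sum_\kappa\kappa\Pi_\kappa'(\alpha_\kappa^-)-\sigma_0Z-\sum_\kappa\kappa\Pi_\kappa(\alpha_\kappa^+)$$
has proxy $U_\lambda+\vartheta^2v_\lambda$.

*Proof. Step 1: the dynamics.* Let $\ell=\ell(\omega)$ be the largest $k$ with $w_k\le\lambda/4$, or $0$ if there is none. Then $\ell<J$. Fix a smooth nonincreasing $\chi$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$.

For a positive definite $\Sigma$, let $g$ be the $\mathrm N(0,\Sigma)$ density on $H$. Put $x_i=\langle a_i,\Sigma^{-1}y\rangle$ and $x^{(j)}=(x_1,\dots,x_j)$. For $0\le j\le\ell$, define
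$$\chi_j(y)=\chi(|x^{(j)}|^2),\qquad\chi_{\ell+1}=0,\qquad\pi_j=\chi_j-\chi_{j+1}.$$
Here $\chi_0=1$, so the $\pi_j$ are nonnegative and sum to 1. For an even bounded $\varphi$, write $\bar\varphi=\int\varphi g$ and $\varphi^{[a]}(y)=(\varphi g)(y-a)/g(y)$. Then
$$\int\varphi^{[a]}g=\bar\varphi,\qquad\int y\,\varphi^{[a]}(y)g(y)\,dy=\bar\varphi\,a.\tag{A.5}$$

Put $\beta_\pm=\sum\alpha_\kappa^\pm\kappa^2$, $R=P\sum_{j=0}^\ell\bar\pi_j(\delta-a_j)\otimes(\delta-a_j)$, and
$$L=\frac\beta2P\sum_{j=1}^\ell\bar\chi_j(a_j-a_{j-1})\otimes(a_j+a_{j-1})+P\sum_{j=0}^\ell\bar\pi_j(\delta-a_j)\otimes(\beta_+\delta-\beta_-a_j).$$
By summation by parts, the first term plus its adjoint is $\beta P\sum\bar\pi_j\,a_j\otimes a_j$. Expanding the second term then gives
$$L+L^*=\beta I+(\beta_++\beta_-)R .$$
The operator $R$ is a bounded, smooth, positive semidefinite function of $\Sigma$. Hence the equation $\dot\Sigma_s=L+L^*$, $\Sigma_0=\sigma_0^2I$, has a solution on $[0,1]$, and $\Sigma_s\succeq(\sigma_0^2+s\beta)I\succeq\lambda I$. All quantities below are evaluated at $\Sigma_s$.

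Start a process at $Y_0=\sigma_0Z$. An event of type $(\kappa,\omega,j)$, $0\le j\le\ell(\omega)$, occurs at rate $|\alpha_\kappa|P\{\omega\}q_{\kappa j}(Y_s)$.

- If $\alpha_\kappa\ge0$, then $q_{\kappa j}=\pi_j$, the vector $\kappa\delta_\omega$ is *absorbed*, and $Y$ jumps by $\kappa a_j$.
- If $\alpha_\kappa<0$, then $q_{\kappa j}=\pi_j^{[\kappa a_j]}$, the vector $\kappa\delta_\omega$ is *emitted*, and $Y$ jumps by $-\kappa a_j$.

Between events, $Y$ follows the drift
$$\Phi(y)=L\Sigma^{-1}y-\sum_\kappa\alpha_\kappa\kappa\,P\sum_{j=1}^\ell(a_j-a_{j-1})\psi_{\kappa j}(y),\qquad\psi_{\kappa j}=\int_0^1\chi_j^{[\kappa\{(1-u)a_{j-1}+ua_j\}]}du .$$

Every shifted cutoff above has an explicit form. If $a=\sum_{i\le j}c_ia_i$ with $|c|\le2$, then, with $x=x^{(j)}$,
$$\chi_j^{[a]}=\chi(|x-\Gamma c|^2)\exp(c\cdot x-c\cdot\Gamma c/2),\qquad\Gamma=(\langle a_i,\Sigma^{-1}a_{i'}\rangle)_{i,i'\le j}.\tag{A.6}$$
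Here $\operatorname{tr}\Gamma\le w_j/\lambda\le1/4$. Thus (A.6) and its first two derivatives in $x$ are bounded by universal constants, and its cutoff factor equals 1 when $|x|\le1/2$. In particular, the rates are bounded and the drift is globally Lipschitz.

*Step 2: the law of the process.* For each $(\kappa,\omega)$ with $\alpha_\kappa>0$, the total absorption rate is constant. The absorptions therefore form independent Poisson processes, independent of $Y_0$.

Insert $g$ into the forward equation. For either sign of $\alpha_\kappa$, the events $(\kappa,\omega,\cdot)$ contribute $\alpha_\kappa P\{\omega\}$ times
$$\sum_{j=0}^\ell(\pi_jg)(y-\kappa a_j)-g(y)=\sum_{j=1}^\ell\{(\chi_jg)(y-\kappa a_j)-(\chi_jg)(y-\kappa a_{j-1})\}.$$
The right side equals $-\operatorname{div}\{\kappa g\sum_j(a_j-a_{j-1})\psi_{\kappa j}\}$, and the second part of $\Phi$ cancels this contribution. What remains is
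$$-\operatorname{div}(gL\Sigma^{-1}y)=\tfrac12\operatorname{tr}\{(L+L^*)\nabla^2g\}=\partial_sg .$$

Moreover, the flow into $y$ caused by emissions of type $(\kappa,\omega,\cdot)$ is $|\alpha_\kappa|P\{\omega\}\sum_j(\pi_jg)(y)=|\alpha_\kappa|P\{\omega\}g(y)$. Hence the joint forward equation of $Y_s$ and the emission counts is solved by the product of $g$ and Poisson laws with means $s|\alpha_\kappa|P\{\omega\}$. With a Lipschitz drift and bounded rates, the solution is unique by Duhamel's formula and Gronwall's inequality. Thus $Y_s\sim\mathrm N(0,\Sigma_s)$, and the emission counts are independent Poisson variables, independent of $Y_s$.

*Step 3: reduction to Gaussian integrals.* Let $D_s$ be $Y_s-Y_0$ plus the emitted vectors, minus the absorbed vectors. The jumps of $\langle D_s,f\rangle$ are $-\operatorname{sgn}(\alpha_\kappa)\kappa r_j(\omega)$, and are at most $2b$ in absolute value. Its mean velocity and its quadratic variation rate are
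$$F=\langle\Phi,f\rangle-\sum_\kappa\alpha_\kappa\kappa\,P\sum_{j=0}^\ell r_jq_{\kappa j},\qquad Q=\sum_\kappa|\alpha_\kappa|\kappa^2\,P\sum_{j=0}^\ell r_j^2q_{\kappa j}.$$
For $|\theta|\le1/(4b)$, the process $\exp\{2\theta\langle D_s,f\rangle-\int_0^s(2\theta F+4\theta^2Q)\}$ is a supermartingale. The Cauchy–Schwarz and Jensen inequalities give
$$\big(\mathrm Ee^{\theta\langle D_1,f\rangle}\big)^2\le\int_0^1\big\{\mathrm Ee^{4\theta F(Y_s)}\,\mathrm Ee^{8\theta^2Q(Y_s)}\big\}^{1/2}ds.\tag{A.7}$$
Fix $s$, and regard $F$ and $Q$ as functions of the standard Gaussian vector $z=\Sigma^{-1/2}Y_s$. Then $x_i=(A_i\Sigma^{-1/2}z)(\omega)$ and $\mathrm E|x^{(k)}|^2\le w_k/\lambda$.

*Step 4: the term $Q$.* For $j<\ell$, $q_{\kappa j}$ vanishes when $|x^{(j+1)}|\le1/2$. Also $\lambda Pr_\ell^2\le16U_\lambda$, since $|r_\ell|\le u_{\ell+1}$ and $w_{\ell+1}>\lambda/4$. Hence $Q\le CU_\lambda+C\Theta^2$, where
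$$\Theta^2=\lambda P\sum_{k=1}^\ell u_k^2\,(|x^{(k)}|-1/4)_+^2 .$$
From $\mathrm E|x^{(k)}|^4\le3(w_k/\lambda)^2$ we get $\mathrm E\Theta^2\le CU_\lambda$. The squared Lipschitz constant of $\Theta$ is at most $\|\sum_k\sum_{i\le k}A_i^*M_{u_k^2}A_i\|$, which is at most $Cb^2$ by Lemma A.3. Lemma A.1(a) and (A.5) give, for $|\theta|\le c/b$,
$$\log\mathrm Ee^{8\theta^2Q}\le C\theta^2U_\lambda,\qquad(\beta_++\beta_-)\langle Rf,f\rangle=\mathrm EQ\le CU_\lambda.\tag{A.8}$$

*Step 5: the term $F$.* We have $\langle a_j-a_{j-1},f\rangle=r_{j-1}-r_j$ and
$$\sum_{j=1}^\ell(r_{j-1}-r_j)\bar\chi_j+\sum_{j=0}^\ell r_j\bar\pi_j=f .$$
Since $Pf=0$, (A.5) gives $\mathrm EF=0$. It also gives
$$\mathrm E(Y_sF)=L^*f-\frac\beta2P\sum_j\bar\chi_j(r_{j-1}-r_j)(a_j+a_{j-1})+\beta_-P\sum_j\bar\pi_jr_ja_j=\beta_+P\sum_j\bar\pi_jr_j\delta .$$
The last expression is the function $\beta_+\sum_j\bar\pi_jr_j\in H$. Therefore $|\mathrm E(zF)|_H^2\le\beta_+^2\langle Rf,f\rangle/\lambda\le CU_\lambda$.

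For the Hessian, put $\eta_k=\min\{1,|x^{(k)}|+(w_k/\lambda)^{1/2}\}$. There are three kinds of terms.

- Write $c=\kappa c'$ in (A.6). Its second derivatives are $\kappa^2c_i'c_{i'}'+O(\eta_j)$. Hence those of $\lambda^{-1}\sum_\kappa\alpha_\kappa\kappa\psi_{\kappa j}$ are $O(|\vartheta|+\eta_j)$.
- For $j<\ell$, $q_{\kappa j}$ depends on $x^{(j+1)}$ and vanishes when $|x^{(j+1)}|\le1/2$. Its second derivatives are thus $O(\eta_{j+1})$.
- If $\ell\ge1$, then $w_\ell>\lambda/16$ by (A.4), so the second derivatives of $q_{\kappa\ell}$ are $O(\eta_\ell)$. If $\ell=0$, then $q_{\kappa\ell}$ is constant.

Consequently $\nabla_z^2F=\lambda\Sigma^{-1/2}T\Sigma^{-1/2}$, with $T$ as in Lemma A.3 and $h_k=Cu_k(|\vartheta|+\eta_k)1\{k\le\ell\}$. Since $|\vartheta|\le C$ and $\mathrm E\eta_k^2\le4w_k/\lambda$,
$$\|\nabla_z^2F\|\le Cb,\qquad\mathrm E\|\nabla_z^2F\|_2^2\le C(U_\lambda+\vartheta^2v_\lambda).$$
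By (A.1), (A.7) and (A.8), $D_1$ has the asserted proxy.

Finally, $\Sigma_1=\sigma_1^2I+(\beta_++\beta_-)\int_0^1R\,ds$. Using fresh randomness, split $Y_1$ into $\sigma_1Z'$ and a Gaussian remainder. The vector $Z'$ is independent of the emission counts, and the remainder has proxy $U_\lambda$ by (A.8). □

The next lemma passes from Poisson samples to blocks of fixed size.

**Lemma A.5.** Let $k$ be an integer with $|k-43\lambda|\le1$. An independent pair $(S_k,Z)$ can be coupled with an independent triple $\{\Pi(\lambda),\Pi'(5.5\lambda),Z'\}$ so that
$$D=S_k+\sqrt{4\lambda}Z-\{\sqrt{24\lambda}Z'-\Pi(\lambda)+2\Pi'(5.5\lambda)\}$$
has proxy $U_\lambda+\lambda^{-1/4}v$.

*Proof.* Let $T_1<T_2<\cdots$ be the points of a unit Poisson process. Let $\Lambda$ have the law of $44\lambda-T_k$ clipped to $[0,2\lambda]$. Gamma tail bounds give
$$\mathrm E\exp\{c(\Lambda-\lambda)^2/\lambda\}\le C,\qquad|\mathrm E\Lambda-\lambda|\le C,\qquad\mathrm P(|T_k-43\lambda|>\lambda)\le Ce^{-c\lambda}.\tag{A.9}$$
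We make four replacements.

*Step 1.* We replace $\sqrt{4\lambda}Z$ by $\sqrt{3\lambda+\Lambda}\,Z^\circ$, with $Z^\circ$ independent of $\Lambda$. Choose $1\le j\le J$ with $\lambda^{1/4}\le2^j\le2\lambda^{1/4}$. Let $E$ be the spectral subspace of $(I-A_j)^*(I-A_j)$ for eigenvalues below $1/4$. On $E$ we have $|A_jy|_H\ge|y|_H/2$, so $p=\dim E\le4\|A_j\|_2^2\le C\lambda^{1/4}$.

The projection of $f$ on $E^\perp$ has squared norm at most $4|r_j|_H^2\le4\lambda^{-1/4}v$. Take $Z^\circ=Z$ on $E^\perp$. By (A.9), this part of the error has proxy $\lambda^{-1/4}v$.

On $E$ both laws are rotation invariant. Give them the same direction, couple their radii by quantiles, and then sample $\Lambda$ from its conditional law. Let $\epsilon,\epsilon'$ be independent copies of $(\Lambda-\lambda)/(4\lambda)$. The $\chi^2$ divergence of the mixture from $\mathrm N(0,4\lambda I_E)$ is
$$\mathrm E(1-\epsilon\epsilon')^{-p/2}-1\le\tfrac p2(\mathrm E\epsilon)^2+Cp^2\,\mathrm E\big(\epsilon^2\epsilon'^2e^{p|\epsilon\epsilon'|}\big)\le Cp^2/\lambda^2 .$$
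Let $X$ be the inner product of this part of the error with $f$. It is centered, and $\mathrm EX^2\le C\lambda^{-1/2}|f|_H^2$ by Lemma A.1(c).

The quantile coupling minimizes every convex cost of the difference of the radii. Comparison with the coupling $Z^\circ=Z$ thus gives $\mathrm E(X^2e^{2|\theta X|})\le C|f|_H^2$ for $|\theta|\le c/b$. By the Cauchy–Schwarz inequality,
$$\mathrm Ee^{\theta X}\le1+\theta^2\,\mathrm E(X^2e^{|\theta X|})\le1+C\theta^2\lambda^{-1/4}v .$$

*Step 2.* Given $\Lambda$, apply Lemma A.4 with $\alpha_1=-\Lambda$, $\alpha_{-1}=-\lambda$ and $\alpha_2=0$. Its construction is measurable in these parameters. This replaces $\sqrt{3\lambda+\Lambda}\,Z^\circ$ by
$$\sqrt{2\lambda}\widetilde Z+\Pi^\circ(\Lambda)-\Pi(\lambda).$$
The pair $\{\widetilde Z,\Pi(\lambda)\}$ is independent of $(S_k,\Lambda,\Pi^\circ)$. Here $\vartheta=(\lambda-\Lambda)/\lambda$, and $\theta^2v_\lambda/\lambda\le c^2$ for $|\theta|\le c/b$. Averaging over $\Lambda$ with (A.9) gives the proxy $U_\lambda+v/\lambda$.

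*Step 3.* Attach iid marks $V_i$ to the times $T_i$. The triple $(S_k,\Lambda,\Pi^\circ)$ has the same law as in the realization where $\Lambda$ is the clipped value of $44\lambda-T_k$ and
$$S_k=\sum_{i\le k}\delta_{V_i},\qquad\Pi^\circ=\sum_{T_k<T_i\le T_k+\Lambda}\delta_{V_i}.$$
Sample $\Pi^*=\sum_{T_i\le44\lambda}\delta_{V_i}$ from its conditional law given this triple. It has the law of $\Pi(44\lambda)$ and is independent of $\{\widetilde Z,\Pi(\lambda)\}$.

Given the times, $\Pi^*-S_k-\Pi^\circ$ is, up to sign, a sum of some number $N$ of iid vectors $\delta_{V_i}$. We have $N=0$ unless $|T_k-43\lambda|>\lambda$. Always, $N$ is at most $k$ plus two Poisson variables with means $44\lambda$ and $2\lambda$. By (A.9), $\mathrm E(Ne^{cN})\le C/\lambda$ for small $c$. The moment generating function of this error is at most $\mathrm E\exp(C\theta^2|f|_H^2N)$, so its proxy is $v/\lambda$.

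*Step 4.* Apply Lemma A.4 to $(\widetilde Z,\Pi^*)$ with $\alpha_1=44\lambda$, $\alpha_2=-5.5\lambda$ and $\alpha_{-1}=0$. Then $\sigma_0^2=2\lambda$, $\sigma_1^2=24\lambda$ and $\vartheta=0$, so the proxy is $U_\lambda$. Adding the four errors proves the lemma. □

*Proof of Proposition A.1.* For $n<86$, independent coupling suffices. Otherwise put $\lambda_l=2^{l-L-1}n/43$ for $1\le l\le L$, where the integer $L$ is chosen so that $1\le\lambda_1<2$. Form blocks of sizes $\lfloor2^{l-L}n\rfloor-\lfloor2^{l-L-1}n\rfloor$. Fewer than 86 subjects are left over.

Start with $Z_1$ independent of the sample. Apply Lemma A.5 to block $l$ and $Z_l$, obtaining $\Pi_l,\Pi_l',Z_l'$ and the error $D_l$. With a fresh $Z_l''$, put
$$Z_{l+1}=\sqrt{1/3}\,Z_l'+\sqrt{2/3}\,Z_l'',\qquad Z_l^\sharp=\sqrt{2/3}\,Z_l'-\sqrt{1/3}\,Z_l'' .$$
Then $\sqrt{24\lambda_l}Z_l'=\sqrt{8\lambda_l}Z_{l+1}+\sqrt{16\lambda_l}Z_l^\sharp$. By induction, the vectors $\Pi_i,\Pi_i',Z_i^\sharp$ for $i\le l$, together with $Z_{l+1}$, are independent.

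Consider the operator $\varphi\mapsto\mathrm E\{e^{\theta\langle D_l,f\rangle}\varphi(Z_{l+1})\mid Z_l=\cdot\,\}$ on Gaussian $L^2$. Integrate out $Z_l''$ first. Lemma A.1(b) and Hölder's inequality then bound its norm by $(\mathrm Ee^{4\theta\langle D_l,f\rangle})^{1/4}$. Composing these operators gives
$$\log\mathrm E\exp\Big(\theta\sum_l\langle D_l,f\rangle\Big)\le C\theta^2\sum_l(U_{\lambda_l}+\lambda_l^{-1/4}v)\le C\theta^2v .$$

The leftover subjects and the seed $\sqrt{4\lambda_1}Z_1$ have proxy $|f|_H^2$. Put $\lambda=\sum_l\lambda_l=n/43-\lambda_1$. Up to an error of proxy $v$, we have replaced $S_n$ by the sum of independent terms
$$\sqrt{20\lambda+4\lambda_1}\,Z-\Pi(\lambda)+2\Pi'(5.5\lambda).$$
Apply Lemma A.4 once more, with $\alpha_{-1}=\lambda$, $\alpha_2=5.5\lambda$ and $\alpha_1=0$. Here $\vartheta=43$, so the proxy is $v$. The result is $\sqrt{n-39\lambda_1}\,Z'$, and rescaling it to $\sqrt nZ'$ has proxy $|f|_H^2$. □

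### A.4 Proofs of the Main Results

For the upper bounds in Theorems 3.1 and 3.2, we may assume that $P$ has finite support. Indeed, approximate the law of $V_1$, or of $\{f(V_1)\}_{f\in\mathcal F}$, by finitely supported laws on the same set. The laws of $S_n$ and $G_n$ converge, the couplings are tight, and the bounds pass to a weak limit.

Centering at most doubles $\Delta$ and $\sqrt{\gamma_s}$. This is because $(x_1-\mathrm EV_1)\wedge\dots\wedge(x_s-\mathrm EV_1)$ is a sum of $s+1$ terms, each an average of uncentered wedge products, and likewise for minors.

*Proof of Theorem 3.1. Upper bound.* Let $\mathcal F$ consist of the centered coordinates in an orthonormal basis of the span of the support. Let $\mu$ be counting measure. Obtain $A_k$ from Lemma A.2(a) with $q=2^k$; the case of a point mass is trivial. Write $\eta_q$ for $\eta$.

Monotonicity of $\gamma_s$ gives $q\eta_q^2\le Cq^{-1}\sum_{s\le q}s\gamma_s$. Proposition A.1, with $\theta\to0$, and (A.4) yield
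$$\mathrm E|S_n-G_n|^2\le C\sum_{k=1}^JP\Big(w_k\int u_k^2\,d\mu\Big)\le C\sum_{k=0}^J2^k\eta_{2^k}^2\le C\sum_{s\le n}\gamma_s .$$

*The term $n\gamma_n$.* Suppose that $\gamma_n>0$, and let $x_1,\dots,x_n$ attain it. Give each of these points mass $1/(2n)$, and put the remaining mass at 0. Then $S_n$ lies in a translate of a lattice with covolume $\gamma_n^{n/2}$.

The coefficients of $G_n$ in the basis $(x_i)$ have covariance at least $I/4$, so their density modulo $\mathbb Z^n$ is at most $2^n$. A ball of radius $r$ has volume at most $(2\pi er^2/n)^{n/2}$. Thus every coupling satisfies
$$\mathrm P(|S_n-G_n|\le r)\le\{8\pi er^2/(n\gamma_n)\}^{n/2}.$$
Taking $r^2=n\gamma_n/(32\pi e)$ gives $\mathcal E_n\ge cn\gamma_n$.

*The sum.* Let $N=\lfloor\sqrt n\rfloor$. Choose $x_l\in\mathcal X$ successively to maximize the squared distance $\rho_l$ from the span of its predecessors. Put $\rho=\sum_{l\le N}\rho_l$.

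The Gram eigenvalues $\tau_1\ge\dots\ge\tau_s$ of any $s$ points of $\mathcal X$ satisfy $\sum_{j\ge l}\tau_j\le s\rho_l$. Hence $\tau_j\le2s\rho_{\lceil j/2\rceil}/j$ and $\gamma_s\le2e(\prod_{j\le s}\rho_{\lceil j/2\rceil})^{1/s}$. Carleman's inequality gives $\sum_{s\le N}\gamma_s\le4e^2\rho$. It remains to show that $\mathcal E_n\ge c\rho$, and indices with $\rho_l=0$ may be discarded.

Let $(\phi_l)$ be the Gram–Schmidt orthonormalization of $(x_l)$, and put $g_{kl}=\langle x_k,\phi_l\rangle$. Then $g_{kl}=0$ for $k<l$, $g_{ll}=\sqrt{\rho_l}$, and $\sum_{l\ge q}g_{kl}^2\le\rho_q$. For $I\subset\{1,\dots,N\}$, define
$$s_l(I)=l^2\sum_{k\in I,\ k>l}k^{-2}g_{kl}^2 .$$
For the full index set, $\sum_{q\le l<2q}s_l\le4q\rho_q$. Summing over dyadic $q$ gives $\sum_ls_l\le8\rho$.

Now include each index in $I$ independently with probability $1/64$. Then
$$\mathrm E\sum_{l\in I}\{\rho_l-4s_l(I)\}\ge\rho/64-32\rho/64^2=\rho/128 .$$
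Call $l\in I$ *good* if $s_l(I)\le\rho_l/4$. Fix $I$ such that the sum of $\rho_l$ over good indices is at least $\rho/128$.

Give $x_l$ mass $p_l=l^{-2}/200$ for $l\in I$, and put the remaining mass at 0. For good $l$, the variable $\zeta=\langle V_1,\phi_l\rangle$ satisfies
$$|\zeta|\le\sqrt{\rho_l},\qquad\mathrm E\zeta^2\le\tfrac54p_l\rho_l,\qquad\mathrm E\zeta^3\ge\tfrac34p_l\rho_l^{3/2}.$$
Its third central moment is at least $\mathrm E\zeta^3-3(\mathrm E\zeta^2)^{3/2}\ge0.4\,p_l\rho_l^{3/2}$.

Put $X=\langle S_n,\phi_l\rangle$ and $X'=\langle G_n,\phi_l\rangle$. Since $np_l\ge1/200$, both have fourth moment at most $C(np_l\rho_l)^2$. In any coupling,
$$0.4\,np_l\rho_l^{3/2}\le\mathrm E\{(X-X')(X^2+XX'+X'^2)\}\le Cnp_l\rho_l\{\mathrm E(X-X')^2\}^{1/2}.$$
Thus $\mathrm E(X-X')^2\ge c\rho_l$. Summing over good $l$ completes the proof. □

*Proof of Theorem 3.2.* Center and rescale the class so that $\Delta\le1$. Consider tuples $(A_k,\mu_k)_{k\le J}$, where the operators are admissible and the $\mu_k$ are probabilities on $\mathcal F$. They form a compact convex set. Map each tuple to the set of all $(A_k',\mu_k')_{k\le J}$ such that:

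- $A_k'$ satisfies the conclusions of Lemma A.2(b) for $\mu_k$ and $q=2^k$;
- $\mu_k'$ maximizes $\int P\{w_k(f-A_kf)^2\}\,d\mu_k'(f)$, with $w_k$ computed from $A_1,\dots,A_J$.

This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, at which
$$\max_fP(w_kr_k^2)=P\Big(w_k\int r_k^2\,d\mu_k\Big)\le C2^{-k}Pw_k\le C .$$
Together with (A.4), $|r_0|\le1$ and $|r_k|\le24$, this gives $b\le C$ and $v\le CJ$ for all $f\in\mathcal F$. Proposition A.1 yields the first assertion. Chernoff's inequality and a union bound yield the second. □

*Proof of Theorem 3.3.* (a) Let $H_1,\dots,H_d$ be the marginal distribution functions of the measure $\mathrm E|\nu_1|$. In coordinate $a$, take the grid points $\inf\{t\ge0:H_a(t)\ge k/n\}$ for $0\le k\le nH_a(1)$. Let $\mathcal F$ consist of the maps $\nu\mapsto\nu([0,t])$ for $t$ in the product grid, so that $|\mathcal F|\le(n+1)^d$.

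We show that $\Delta(\mathcal F)\le C_d(\log n)^{d-1}$. By multilinearity, it suffices to treat point masses, that is, matrices $(1\{x_i\le t_j\})_{i,j\le s}$. Decompose initial segments of the grid into dyadic intervals in each of the first $d-1$ coordinates. This gives
$$1\{x_i\le t_j\}=(C\log n)^{d-1}\langle y_i,y_j'\rangle\,1\{x_{i,d}\le t_{j,d}\},\qquad|y_i|,|y_j'|\le1 .$$
Order these $2s$ vectors by the corresponding last coordinates, placing points before thresholds at ties. Write their Gram matrix as $U+U^{\mathsf T}$, with $U$ upper triangular. Apart from the logarithmic factor, our matrix is a submatrix of $U$. Since $U+U^{\mathsf T}\succeq0$,
$$\det(I+U^{\mathsf T}U)\le\det(I+U)^2\le(3/2)^{4s}.$$
The left side is the sum of the squares of all minors of $U$. This proves the bound on $\Delta$, and Theorem 3.2 gives both assertions on the grid.

Extend the coupling from the grid by conditional sampling. Within a grid cell, the orthants differ from the one at the lower corner only on strips of total $\mathrm E|\nu_1|$-mass at most $d/n$. The oscillation of $R_n$ from that corner is at most $d+\sum_i|\nu_i|(\text{strips})$, whose exponential moment is at most $C_d$. Also,
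$$\mathrm E\{G_n(t)-G_n(t')\}^2\le n\sum_a|H_a(t_a)-H_a(t_a')| .$$
Compare $G_n$ with a sum of $d$ time-changed Brownian motions. The Sudakov–Fernique and Gaussian concentration inequalities show that its oscillation in a cell also has exponential moment at most $C_d$. A union bound over the cells completes the proof of (a).

(b) Apply Theorem 3.1 to $\mathcal X=\{1_{[x,1]}:x\in[0,1]^d\}\subset L^2([0,1]^d)$, which satisfies (A1). For uniform $x$, the second moment kernel is $\prod_a\min(t_a,t_a')$. Its eigenvalues are $\prod_a\{\pi(k_a-1/2)\}^{-2}$, $k_a\ge1$. There are of order $y(\log2y)^{d-1}$ index vectors with $k_1\cdots k_d\le y$, so the ordered eigenvalues satisfy $\tau_j\ge c_dj^{-2}(\log2j)^{2d-2}$.

A maximal squared distance from a subspace is at least the average one. With the greedy residuals $\rho_s$ above,
$$\gamma_s\ge(\rho_1\cdots\rho_s)^{1/s}\ge\rho_s\ge\sum_{j\ge s}\tau_j\ge c_ds^{-1}(\log2s)^{2d-2}.$$
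Summing over $s\le\sqrt n$ proves (b). □

*Proof of Corollary 3.1.* Put $B_i=\sum_j|e_{ij}|$ and $b=n^{1/p}$. Apply Theorem 3.3(a) to $b^{-1}\nu_i1\{B_i\le b\}$. With probability tending to one, no subject is truncated. The centering changes by at most $n\mathrm E(B_11\{B_1>b\})=O(b)$.

Realize the truncated and untruncated Gaussian processes with their natural joint covariance. Apply the Brownian comparison above to the measure $\mathrm E(B_11\{B_1>b\}|\nu_1|)$. The expected supremum of their difference is then at most $C_d\{n\mathrm E(B_1^21\{B_1>b\})\}^{1/2}=O(b)$. □

*Proof of Corollary 4.1.* Put $\varphi_{x,l}(t)=K\{(t-x)/h\}\{(t-x)/h\}^l$. Lemmas A.6 and A.7 of ZYH involve only the design and $m$. Together with $n^{-1}\sum N_i=\mathrm EN_1+O_p(n^{-1/2})$, they give, uniformly in $x$,
$$\widehat m(x)-m(x)=O_p(h^2)+\sum_{l=0}^1\{c_{n,l}(x)+O_p(\epsilon_n)\}\frac1{nh}\int\varphi_{x,l}\,dR_n .$$
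Here $\epsilon_n=h+\{\log n/(nh)\}^{1/2}$. The $c_{n,l}$ are bounded and nonrandom, and do not depend on the curves or errors. Define
$$\Xi_n(x)=\sum_{l=0}^1c_{n,l}(x)\frac1{nh}\int\varphi_{x,l}\,dG_n,$$
with the integrals understood by parts.

Corollary 3.1 applies with $p=3$. The $\varphi_{x,l}$ have uniformly bounded variation, so replacing $R_n$ by $G_n$ costs $O_p\{n^{1/3}\log n/(nh)\}$. Further, $\operatorname{var}(\int\varphi\,dG_n)=O(n\int\varphi^2)$, $\int\varphi_{x,l}^2=O(h)$, and $\int(\varphi_{x,l}-\varphi_{x',l})^2=O(|x-x'|)$. Dudley's bound gives $\sup_x|\int\varphi_{x,l}\,dG_n|=O_p\{(nh\log n)^{1/2}\}$. Hence
$$(nh\log n)^{1/2}\sup_x|\widehat m-m-\Xi_n|=O_p\Big\{(nh^5\log n)^{1/2}+\epsilon_n\log n+\frac{n^{1/3}\log^{3/2}n}{(nh)^{1/2}}\Big\}=o_p(1).$$

The same expansion holds, with the same law of $\Xi_n$, in the normal model with equal covariances. The standard deviation used in the ZYH corridor has order $(nh)^{-1/2}$ and is the same in both models. The Gumbel normalization has order $(\log n)^{1/2}$. Slutsky's theorem therefore transfers the limit law. □
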